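# Beating Random Sampling: Time Bounds for Combinatorial Dominance Guarantees

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A combinatorial dominance guarantee measures a heuristic by the rank of its answer among all solutions. Berend and Skiena [3] determined such guarantees for many standard heuristics. They showed that even an approximation scheme may rank poorly, and they raised the matter of extending the theory to randomized algorithms.

Once randomness is allowed, every heuristic has an obvious competitor. The best of $O(1/\varepsilon)$ random solutions is probably in the top $\varepsilon$ fraction, whatever the objective. A committee that wants a one-in-a-million candidate can always interview a million people. In this paper we ask how much time the structure of a problem can save. Its *dominance exponent* is the infimum of the numbers $a$ for which a randomized algorithm reaches the top $\varepsilon$ fraction, on every instance, in time $\varepsilon^{-a}$ times a polynomial in the input size.

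We show that this exponent is governed by exact algorithms. For knapsack and quadratic assignment we identify it with the exponents of $k$-Sum and $k$-Clique. Informally, let $N^{\sigma k}$ and $N^{\kappa k}$ be the best running times for these two problems when $k$ is large. The values of $\sigma$ and $\kappa$ are not determined here, but $\sigma\le 1/2$ and $\kappa\le\omega/3<0.8$, where $\omega$ is the exponent of matrix multiplication. Table 1 collects the results.

| Problem | Ranked among | Weights | Dominance exponent |
|---|---|---|---|
| Knapsack | feasible subsets | binary | exactly $\sigma\le 1/2$ |
| Quadratic assignment | permutations | unary | exactly $\kappa\le\omega/3$ |
| Max-2CSP, domains part of the input | assignments | unary | exactly $\kappa$ |
| Max-2Sat, number of true variables prescribed | subsets of that size | unary | exactly $\kappa$ |
| Max-2Sat, Max-Cut | assignments | unary | at most $\kappa$ |
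| Max-Sat, Max-$r$Sat, with exact exponent $c$ | assignments | binary | between $c$ and $2.36\sqrt c$; below 1 iff $c<1$ |

Table 1: Dominance exponents of randomized algorithms. Random sampling gives exponent 1.

Our contributions are the following.

- We prove that every set containing an $\varepsilon$ fraction of the solutions is hit, with reasonable probability, by a random product of $q$ lists of length about $\varepsilon^{-1/q}$, for each fixed $q$. This holds for subsets, for the paths of a layered graph, and for permutations. Exact algorithms that search such products therefore become dominance algorithms with *no loss in the exponent*.

- For knapsack, we reach the top $\varepsilon$ fraction of the *feasible* solutions in time $\varepsilon^{-1/2}$, up to a polynomial factor. For quadratic assignment, Max-2Sat and Max-Cut with unary weights, any exponent above $\omega/3$ is attainable. For knapsack and quadratic assignment, improving these exponents is equivalent to proving $\sigma<1/2$ and $\kappa<\omega/3$, respectively.

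- For every binary problem closed under substituting literals for variables, we show that the exponent of random sampling can be beaten if and only if that of exhaustive search can. Here the transfer has a loss, whose order is best possible for algorithms that use only such substitutions.

- Over subsets and permutations, the list method also estimates the rank of an *arbitrary* solution with the same exponent. The error is relative whenever at least an $\varepsilon$ fraction of the solutions are better.

Section 1.1 reviews earlier work and Section 2 gives definitions. Section 3 proves the general hitting theorems. Section 4 applies them to specific problems and treats binary problems, and Section 5 concerns certificates. We do not settle whether the dominance and exact exponents of unconstrained Max-2Sat are equal.

### 1.1 Previous Work

Dominance analysis has concentrated on deterministic polynomial-time heuristics. Glover and Punnen [11] studied the TSP, and Gutin and Yeo [12] the TSP and quadratic assignment. Alon, Gutin and Krivelevich [1] dominate a $1-o(1)$ fraction of the solutions for partition, and a constant fraction for Max-Cut and Max-$r$Sat. Constrained subset problems are treated in [3, 4], and certificates in [3, 5]. For objectives of bounded degree on the cube, the generators of Meka and Zuckerman [15] reach the top $\varepsilon$ fraction for each fixed $\varepsilon$, and De and Servedio [8] estimate ranks additively. These last two results remove randomness, at a cost in $\varepsilon$ far above that of sampling. Barvinok and Stephen [2] analyze sampling itself for quadratic assignment.

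The exact algorithms we use are those of Horowitz and Sahni [13] for knapsack and of Williams [20] for Max-2CSP. Both split the variables into blocks and list *all* assignments to each block. Kane and Watanabe [14] and Cardinal, Nummenpalo and Welzl [6] beat sampling for satisfiability instances with many solutions, using the structure of the clauses.

The closest precedent for our method is the sampling of random sub-boxes in approximate counting, by Dell, Lapinskas and Meeks [9] and by Censor-Hillel, Even and Vassilevska Williams [7]. There the blocks are fixed and the list lengths are guessed, so the lengths may be very unequal. A single list of length $1/\varepsilon$ would cancel our whole gain. We fix equal lengths and guess the blocks instead. Other borrowed tools are credited where they are used.

## 2 Definitions

An instance $I$ of a problem $P$ has a *solution space* $S$, consisting of strings of length $n\le|I|$, and an objective function computable in polynomial time. The *density* of $A\subseteq S$ is $|A|/|S|$. The *blackball fraction* $\beta(x)$ is the density of the solutions strictly better than $x$. We call $x$ *$\varepsilon$-dominant* if $\beta(x)<\varepsilon$. For $\varepsilon\le1/|S|$ this means that $x$ is optimal, so we assume $\log(1/\varepsilon)\le|I|^{O(1)}$.

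Algorithms are randomized and must succeed with probability at least $2/3$ on every input. The *dominance exponent* $d(P)$ is the infimum of the $a>0$ for which an $\varepsilon$-dominant solution can be found, given $I$ and $\varepsilon$, in time $\varepsilon^{-a}|I|^{O(1)}$. The *exact exponent* $c(P)$ is the infimum of the $a>0$ for which an optimal solution can be found in time $|S|^a|I|^{O(1)}$. Polynomial factors may depend on $a$ and on other fixed parameters.

The $k$-Sum problem gives $k$ lists of $N$ non-negative $b$-bit integers, and asks whether one entry from each can be chosen to add up to a given target. Let $\sigma_k$ be the infimum of the $e\ge1$ for which it is solvable in time $O(N^e b^{O(1)})$. Let $\kappa_k$ be the infimum of the $e\ge2$ for which a $k$-clique can be detected in an $N$-vertex graph in time $O(N^e)$. Put
$$\sigma=\inf_{k\ge2}\frac{\sigma_k}{k},\qquad \kappa=\inf_{k\ge3}\frac{\kappa_k}{k}.$$
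Sorting gives $\sigma_2=1$, and matrix multiplication gives $\kappa_3\le\omega$.

A *$q$-grid of side $N$* is a partition of the $n$ coordinates into $q$ blocks, together with a list of $N$ assignments to each block, such that all $N^q$ combinations lie in $S$. These combinations are the *points* of the grid. Empty blocks and repeated entries are allowed.

A *path space* is given by a directed multigraph with layers $0,\dots,n$ and edges between consecutive layers. Layer 0 is a single source, layer $n$ is a single sink, and the edges leaving any vertex have distinct labels. The solutions are the label strings of the source–sink paths. Examples are $\{0,1\}^n$, any product of finite sets, and the subsets of a prescribed size. The paths between two given vertices can be counted and sampled uniformly by dynamic programming.

## 3 Guarantees for General Solution Spaces

The results of this section assume nothing about the objective. Both hitting theorems rest on a form of rejection sampling.

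**Lemma 1** *Let $B\subseteq\Omega_1\times\dots\times\Omega_q$, with each $\Omega_j$ finite, and let $N\ge1$ be an integer. Let $p_j(y_j\mid y_1,\dots,y_{j-1})$ be non-negative numbers whose sum over $y_j$ is at most 1, and suppose that $p_j\le N/|\Omega_j|$ for all $j$ along every $y\in B$. Draw $N$ independent uniform elements from each $\Omega_j$. Then the product of these lists meets $B$ with probability at least*
$$2^{-q}\sum_{y\in B}\ \prod_{j=1}^q p_j(y_j\mid y_1,\dots,y_{j-1}).$$

**Proof:** Replace by zero every value $p_j$ exceeding $N/|\Omega_j|$. This leaves the displayed sum unchanged. Having selected $y_1,\dots,y_{j-1}$, scan list $j$ and accept an entry $y$ with probability $p(y)|\Omega_j|/N$, where $p(y)=p_j(y\mid y_1,\dots,y_{j-1})$. Select the first accepted entry, and give up if there is none.

One step of the scan accepts a given $y$ with probability $p(y)/N$, and accepts something with probability at most $1/N$. Hence $y$ is selected with probability at least
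$$\frac{p(y)}N\sum_{i=0}^{N-1}\Big(1-\frac1N\Big)^i=p(y)\Big(1-\Big(1-\frac1N\Big)^N\Big)\ge\frac{p(y)}2 .$$
The lists are independent, so we may multiply over $j$ and then sum over $B$. ∎

### 3.1 Subsets and Paths

No fixed choice of blocks can work in general, since membership in the target set may depend on only one of them. We let each member of the target set choose its own blocks, and observe that few choices are available.

**Theorem 1** *Fix $q\ge2$. Given a path space with $E$ edges and $0<\varepsilon\le1$, put $N=\lceil\varepsilon^{-1/q}\rceil$. In time $N\cdot E^{O(1)}$ one can generate a random $q$-grid of side $N$ that meets any given set $A$ of density at least $\varepsilon$ with probability at least $2^{-q}(E+1)^{1-q}$.*

**Proof:** Choose uniformly a set $\Gamma$ of at most $q-1$ edges lying on a common source–sink path. There are at most $(E+1)^{q-1}$ such sets. The edges of $\Gamma$ cut any path through them into $|\Gamma|+1$ segments with fixed endpoints, some possibly of length zero. Let $\Omega_j$ be the set of possibilities for segment $j$. Draw $N$ independent uniform elements of each $\Omega_j$, and append to each the next edge of $\Gamma$, if there is one. With empty blocks added as necessary, this is a $q$-grid.

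Let $x\in A$ visit the vertices $v_0,\dots,v_n$, and let $a_t$ be the number of members of $A$ sharing its first $t$ edges. For $s\le t$ define
$$r(s,t)=\#\{\text{paths from }v_s\text{ to }v_t\}\cdot\frac{a_t}{a_s}.$$
Directly from the definition, for $s\le t\le u$,
$$r(s,s)=1,\qquad r(s,n)\ge1,\qquad r(s,u)\ge r(s,t)\,r(t,u),\qquad r(0,n)=\frac{|S|}{|A|}\le N^q .$$

We mark edges of $x$ greedily, beginning with $s=0$. If $r(s,n)\le N$, stop. Otherwise take the least $t\ge s$ with $r(s,t+1)>N$, mark the edge from $v_t$ to $v_{t+1}$, and repeat with $s=t+1$. If $q$ edges were marked, the inequalities above would give $r(0,n)>N^q$. So the set $\Gamma(x)$ of marked edges has at most $q-1$ elements. Every segment that it leaves, say from $v_s$ to $v_t$, has $r(s,t)\le N$.

Now fix $\Gamma$, and let $A_\Gamma=\{x\in A:\Gamma(x)=\Gamma\}$. Consider the members of $A$ that begin with segments $y_1,\dots,y_{j-1}$, each followed by its edge of $\Gamma$. Let $p_j(y_j\mid y_1,\dots,y_{j-1})$ be the fraction of them that continue with $y_j$, or zero if there are none. Along $x\in A_\Gamma$ we have
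$$p_j=\frac{a_t}{a_s}=\frac{r(s,t)}{|\Omega_j|}\le\frac N{|\Omega_j|}.$$
Since $a_t$ is non-increasing, we also have $\prod_jp_j\ge a_n/a_0=1/|A|$. By Lemma 1, the grid for $\Gamma$ meets $A$ with probability at least $2^{-q}|A_\Gamma|/|A|$. The sets $A_\Gamma$ partition $A$, so averaging over $\Gamma$ finishes the proof. ∎

### 3.2 Permutations

For permutations, the entries of different lists must use disjoint sets of values. There are too many ways of dividing the values for us to guess the right one. We show that a random division costs little.

Let $U=(U_1,\dots,U_q)$ and $V=(V_1,\dots,V_q)$ be ordered partitions of the positions and of the values, with $|U_j|=|V_j|$. The *cell* $(U,V)$ is the set of bijections mapping each $U_j$ onto $V_j$. It is the product of the sets $\Omega_j$ of bijections from $U_j$ to $V_j$.

**Lemma 2** *Let $B$ be a set of density $\rho>0$ among the bijections between two sets of equal size, at most $n$. Let $\pi$ be uniform in $B$. Independently, let $U$ be a uniform ordered partition of the domain into at most $q$ parts of prescribed sizes. Let $D$ be the density of $B$ within the cell $(U,\pi(U))$. Then for every integer $R\ge1$ and all $K,\theta>0$, with $G=(n+1)^{q^R}$,*
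$$\Pr[D<\theta\rho]\le\theta,\qquad \Pr[D>K\rho]\le2\big(G\rho^{-1/R}/K\big)^{1/2}.$$

**Proof:** Let $M$ be the number of partitions with the prescribed sizes. There are $M^2$ pairs $(U,V)$, and the average density of $B$ in their cells is $\rho$. A pair whose cell has density $D$ occurs as $(U,\pi(U))$ with probability
$$\frac{D}{\rho M^2}.\tag{1}$$
This gives the first inequality.

Let $H$ be the set of pairs with $D>K\rho$, so that $|H|\le M^2/K$. Take independent partitions $U^1,\dots,U^R$ and a single $\pi$. By Jensen's inequality,
$$\Pr[D>K\rho]^R\le\Pr\big[(U^i,\pi(U^i))\in H\text{ for all }i\big].\tag{2}$$

The symmetric group of the domain acts on the $M^R$ tuples $(U^1,\dots,U^R)$. An orbit is determined by the sizes of the at most $q^R$ intersections of parts, so there are at most $G$ orbits. For any $u>0$, our tuple lies in an orbit of size less than $M^R/u$ with probability at most $G/u$.

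A uniform bijection sends any other tuple to a specified image with probability at most $u/M^R$. Thus $\pi$ does so with probability at most $u/(\rho M^R)$. Summing over $H^R$, we bound the right side of (2) by
$$\frac Gu+|H|^R\cdot M^{-R}\cdot\frac{u}{\rho M^R}\le\frac Gu+\frac{u}{\rho K^R}.$$
For $u=(G\rho K^R)^{1/2}$ this equals $2\big(G/(\rho K^R)\big)^{1/2}$. Taking $R$th roots gives the second inequality. ∎

**Theorem 2** *Fix $q\ge2$ and $\eta>0$. Given $n\ge2$ and $0<\varepsilon\le1$, one can generate a random $q$-grid of permutations of $n$ elements, of side $N\le\varepsilon^{-1/q-\eta}n^{O(1)}$, in time $N\cdot n^{O(1)}$. It meets any given set $A$ of density at least $\varepsilon$ with probability at least $\varepsilon^{\eta}/n^{O(1)}$.*

**Proof:** Put
$$R=\lceil1/\eta\rceil,\quad G=(n+1)^{q^R},\quad\Lambda=(n+1)^{q-1},\quad\theta=\frac1{4q\Lambda},$$
$$K=4G\theta^{-2}\varepsilon^{-1/R},\qquad N=\big\lceil nK\theta^{-1}\varepsilon^{-1/q}\big\rceil .$$
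A *cut vector* is a sequence of integers $0=t_0\le t_1\le\dots\le t_q=n$. There are at most $\Lambda$ of them. To generate the grid, choose a uniform cut vector and independent uniform partitions $U,V$ with part sizes $t_j-t_{j-1}$. Then list $N$ independent uniform bijections from each $U_j$ to $V_j$.

Let $\alpha\ge\varepsilon$ be the density of $A$. For $x\in A$ and a partition $U$, let $D_j$ be the density of $A$ among those members of the cell $(U,x(U))$ that agree with $x$ on $U_1\cup\dots\cup U_j$. Call $(x,U)$ *regular* if
$$D_0\le K\alpha\quad\text{and}\quad D_j\le ND_{j-1}\ \text{ for }1\le j\le q .$$

Take $x$ uniform in $A$ and, independently, a uniform ordering of the positions. Cutting this ordering at a cut vector $t$ gives a partition $U^t$. We claim that
$$\sum_t\Pr[(x,U^t)\text{ is regular}]\ge\tfrac12.\tag{3}$$

Let $\rho_i$ be the density of $A$ among the permutations agreeing with $x$ on the first $i$ positions of the ordering. Fix $t$ and $0\le j<q$, and condition on the first $t_j$ positions and their images under $x$. The rest of $x$ is then uniform in a set of density $\rho_{t_j}$, and the rest of $U^t$ is uniform and independent of it. By Lemma 2, each of the events
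$$D_j<\theta\rho_{t_j},\qquad\qquad \rho_{t_j}\ge\alpha\ \text{ and }\ D_j>K\rho_{t_j}$$
has probability at most $\theta$. With probability at least $1-2q\Lambda\theta=1/2$, neither occurs for any $t$ and $j$. Suppose that this is so.

We have $\rho_0=\alpha$, $\rho_n=1$ and $\rho_{i+1}\le n\rho_i$. For $0<j<q$, let $t_j$ be the first $i$ with $\rho_i\ge\alpha^{1-j/q}$. This defines a cut vector satisfying
$$\alpha\le\alpha^{1-j/q}\le\rho_{t_j}\le n\,\alpha^{1-j/q}\qquad(0\le j\le q).$$
For this cut vector, $\theta\rho_{t_j}\le D_j\le K\rho_{t_j}$ for all $j$. The case $j=q$ holds because $D_q=\rho_n=1$. Hence $D_0\le K\alpha$ and $D_j/D_{j-1}\le nK\theta^{-1}\alpha^{-1/q}\le N$, which proves (3).

Now fix a cell $C=(U,V)$ meeting $A$, and let $\gamma_C$ be the fraction of $x\in A\cap C$ with $(x,U)$ regular. Under the uniform distribution on $A\cap C$, block $j$ of $x$ has conditional probability $D_j/(D_{j-1}|\Omega_j|)$ given the earlier blocks. For regular $x$ this is at most $N/|\Omega_j|$. By Lemma 1, a grid drawn in $C$ meets $A$ with probability at least $2^{-q}\gamma_C$.

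Finally, fix $t$. If $\gamma_C>0$, then $A$ has density at most $K\alpha$ in $C$. By (1), our generator picks $C$ with at least $1/K$ times the probability that $C=(U^t,x(U^t))$. So, given $t$, the grid meets $A$ with probability at least $2^{-q}K^{-1}\Pr[(x,U^t)\text{ is regular}]$. By (3), the overall probability is at least $2^{-q-1}/(K\Lambda)$. ∎

**Corollary 1** *Fix $q\ge2$ and $a\ge1/q$. Suppose that the solution space of $P$ is either a path space constructible in polynomial time or the set of all permutations. Suppose also that a best point of any $q$-grid of side $N$ can be found in time $N^{aq}|I|^{O(1)}$. Then $d(P)\le a$. For path spaces, time $\varepsilon^{-a}|I|^{O(1)}$ suffices.*

**Proof:** Let $A$ consist of the best $\lceil\varepsilon|S|\rceil$ solutions, with ties broken arbitrarily. Any solution at least as good as a member of $A$ is $\varepsilon$-dominant. Search independent random grids, and keep the best point found. For path spaces, $|I|^{O(1)}$ grids suffice by Theorem 1. For permutations, Theorem 2 gives total time $\varepsilon^{-a-(aq+1)\eta}|I|^{O(1)}$, and $\eta$ is arbitrary. ∎

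## 4 Analysis of Specific Problems

### 4.1 Knapsack

We are given $n$ items with non-negative integer weights $w_i$ and profits, and a capacity $T\ge1$, all in binary. We seek a subset of weight at most $T$ with maximum profit. The version in [3] has profits equal to weights. We let $S$ contain only the *feasible* subsets, which is the notion of positive dominance in [3]. A solution that is $\varepsilon$-dominant in this sense is also $\varepsilon$-dominant among all $2^n$ subsets.

**Theorem 3** *An $\varepsilon$-dominant knapsack solution can be found in randomized time $\varepsilon^{-1/2}|I|^{O(1)}$. The dominance exponent of knapsack equals $\sigma$, and this remains so when profits equal weights.*

**Proof:** Discard the items heavier than $T$. We embed $S$ in a path space by the rounding of Dyer [10]. Let $S'$ be the family of subsets $X$ with $\sum_{i\in X}\lfloor n^2w_i/T\rfloor\le n^2$. It contains $S$, and recording partial sums makes it a path space with $O(n^3)$ edges.

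A member of $S'\setminus S$ has weight in $(T,\,T+T/n]$. It therefore contains an item of weight above $T/n$, whose removal makes it feasible. Thus $|S'|\le(n+1)|S|$. We apply Corollary 1 to $S'$ with parameter $\varepsilon/(n+1)$, ranking infeasible sets last. If no feasible set is found, we return the empty set.

A 2-grid can be searched in time $N|I|^{O(1)}$ as in [13]. Sort the first list by weight and record the best profit in each prefix. Then use binary search to find the best partner for each entry of the second list. This proves the first assertion.

Next we reduce the search of a $k$-grid to polynomially many instances of $k$-Sum, by a standard conversion of inequalities into equations (compare [16]). For non-negative integers $u_1,\dots,u_k$ and $T$, put
$$\Delta_i=\lfloor T/2^i\rfloor-\sum_j\lfloor u_j/2^i\rfloor .$$
If $\Delta_i\ge k$, then $\sum_ju_j\le T$. Also $\Delta_i\le2\Delta_{i+1}+1$, and $\Delta_i=0$ once $i$ exceeds the bit lengths. Considering the last $i$ with $\Delta_i\ge k$, we obtain
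$$\sum_ju_j\le T\iff 0\le\Delta_0<k\ \text{ or }\ k\le\Delta_i<2k\text{ for some }i .$$

So the capacity constraint is a disjunction of polynomially many equations, each with one summand per list. The same holds for a lower bound on profit, after the profit of each entry is subtracted from the total profit of all items. Two equations merge into one on multiplying the first by a sufficiently large integer and adding. Binary search on the profit, followed by repeated halving of the lists, finds a best feasible point. Calls to a randomized $k$-Sum algorithm are repeated to make errors unlikely. Corollary 1 now gives $d\le\sigma_k/k$ for every $k$.

Conversely, suppose that time $\varepsilon^{-a}|I|^C$ is achievable when profits equal weights. Take a $k$-Sum instance with $b$-bit entries and target $t$, where we may assume $0\le t<Q=k2^b$. Put $H=kQ(k+1)^k$. For each entry $u$ of list $j$, create an item of weight $u+Q(k+1)^{j-1}+H$, and let
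$$T=t+Q\sum_{j=1}^k(k+1)^{j-1}+kH .$$
A feasible set has at most $k$ items, so $|S|\le(kN+1)^k$. Comparing digits shows that its weight is exactly $T$ if and only if it takes one entry from each list and these entries sum to $t$.

With $\varepsilon=(kN+1)^{-k}$ the algorithm returns an optimal solution, and so decides the instance. Hence $\sigma_k\le ak+O(1)$, with a constant independent of $k$. Letting $k$ grow gives $\sigma\le a$. ∎

In particular, suppose that $M\ge1$ subsets fill the knapsack exactly. Trying $\varepsilon=\frac12,\frac14,\dots$ finds one of them, with probability at least $2/3$, within time $\sqrt{|S|/M}\cdot|I|^{O(1)}$.

### 4.2 Quadratic Assignment and Other Pairwise Problems

An objective is *pairwise* if it has the form $\sum_{i\le j}f_{ij}(x_i,x_j)$. In this subsection the values of the $f_{ij}$ are non-negative integers written in unary. Max-2CSP maximizes such a function over a product of finite domains, which are part of the input. The quadratic assignment problem maximizes, or equivalently minimizes, $\sum_{i,j}a_{ij}b_{\pi(i)\pi(j)}$ over permutations $\pi$.

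**Theorem 4** *Every pairwise problem with unary weights, over permutations or over a path space constructible in polynomial time, has dominance exponent at most $\kappa\le\omega/3$. The exponent equals $\kappa$ for quadratic assignment, for Max-2CSP, and for Max-2Sat with a prescribed number of true variables, all with unary weights.*

**Proof:** We search a $k$-grid by the reduction of Williams [20]. On the grid the objective has the form $\sum_{j<l}g_{jl}(y_j,y_l)$, once the terms internal to each block are assigned to one pair containing it. Every $g_{jl}$ takes values in $\{0,\dots,W\}$, where $W\le|I|^{O(1)}$.

For each of the $(W+1)^{\binom k2}$ choices of values $(w_{jl})$, form the $k$-partite graph joining $y_j$ to $y_l$ when $g_{jl}(y_j,y_l)=w_{jl}$. Its $k$-cliques are exactly the grid points with these values, and one can be extracted with $O(\log N)$ detection calls. So a best point is found in time $N^e|I|^{O(1)}$ for every $e>\kappa_k$. Corollary 1 gives $d\le\kappa$.

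For the lower bounds, take a graph on $N$ vertices.

- For quadratic assignment, let $(b_{uv})$ be its adjacency matrix, and let $(a_{ij})$ be that of a $k$-clique together with $N-k$ isolated vertices.
- For Max-2CSP, take $k$ variables ranging over the vertices, and score one point for each adjacent pair.
- For Max-2Sat, take a variable for each vertex and a clause $\bar x_u\vee\bar x_v$ for each pair of distinct non-adjacent vertices. Require exactly $k$ true variables.

In each case, if the graph has a $k$-clique, then every optimal solution exhibits one, and the optimal solutions have density at least $N^{-k}$. An $N^{-k}$-dominant solution is therefore optimal. An algorithm with time $\varepsilon^{-a}|I|^C$ thus gives $\kappa_k\le ak+O(1)$, with a constant independent of $k$, and so $\kappa\le a$. ∎

The upper bound includes ordinary Max-2Sat and Max-Cut with unary weights.

### 4.3 Maximum Satisfiability and Other Binary Problems

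A grid for a problem on binary variables need not be an instance of the same problem. To make use of an *arbitrary* exact algorithm, we need another construction.

A *substitution* sets $x_i=z_{h(i)}\oplus s_i$, where $z_1,\dots,z_m$ are new binary variables. A problem with $S=\{0,1\}^n$ is *closed under substitution* if this always produces, in polynomial time, an instance of the same problem in the variables $z$ that ranks the resulting solutions in the same order. Examples are weighted Max-Sat, weighted Max-$r$Sat with at most $r$ literals per clause, and the maximization of polynomials of bounded degree. Weights may now be in binary.

**Theorem 5** *Let $P$ be closed under substitution, with exact exponent $c=1-\delta$. Then*
$$c\le d(P)\le\sqrt{8c\ln2},\qquad\text{and, if }\delta>0,\qquad d(P)\le1-\frac{\delta}{2\log_2(4/\delta)}.$$
*In particular, $d(P)<1$ if and only if $c<1$, and $d(P)=0$ if and only if $c=0$.*

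**Proof:** Taking $\varepsilon=2^{-n}$ gives $c\le d(P)$. For the upper bounds we choose $h$ and $s$ uniformly, a device that Peres [18] used to study noise sensitivity.

We need the following consequence of two-function hypercontractivity [17, Section 10.1]. Let $x$ be uniform in $\{0,1\}^n$, and obtain $x'$ by flipping each bit independently with probability $(1-\xi)/2$, where $0\le\xi\le1$. If $A$ and $A'$ both have density $\alpha$, then
$$\Pr[x\in A,\ x'\in A']\le\alpha^{2/(1+\xi)}.$$
Complementing all bits of $x'$ extends this to negative $\xi$, with $|\xi|$ in the exponent.

Let $A$ consist of the best $\lceil\varepsilon2^n\rceil$ solutions, let $\alpha\ge\varepsilon$ be its density, and let $Z$ count the $z$ with $x(z)\in A$. Then $\mathbb EZ=2^m\alpha$. If $z$ and $z'$ differ in $w$ places, then $(x(z),x(z'))$ is distributed as above with $\xi=1-2w/m$. Hence
$$\Pr[Z>0]\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac1J,\qquad J=\mathbb E_w\,\varepsilon^{-2|\xi|/(1+|\xi|)},$$
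where $w$ is binomial with parameters $m$ and $1/2$. For any $a>c$, solving $O(J)$ substituted instances exactly therefore finds an $\varepsilon$-dominant solution in time $J2^{am}|I|^{O(1)}$. We bound $J$ in two ways.

First, with $\ell=\ln(1/\varepsilon)$,
$$J\le2\,\mathbb E\,e^{2\ell\xi}=2\cosh(2\ell/m)^m\le2e^{2\ell^2/m}.$$
Choosing $m=\lceil\ell\sqrt{2/(a\ln2)}\rceil$ gives $J2^{am}=O(\varepsilon^{-\sqrt{8a\ln2}})$.

Second, with $p=\min(w,m-w)/m$ we have $2|\xi|/(1+|\xi|)=(1-2p)/(1-p)\le1-p$. Therefore
$$J\le2\varepsilon^{-1}\Big(\frac{1+\varepsilon^{1/m}}2\Big)^m .$$
Write $a=1-\delta'$ with $\delta'>0$, and choose $m=\lfloor\log_2(1/\varepsilon)/\log_2(4/\delta')\rfloor$. If $m=0$, then $\varepsilon$ is bounded below and plain sampling suffices. Otherwise $1+\varepsilon^{1/m}\le1+\delta'/4\le2^{\delta'/2}$, so $J2^{am}\le2\varepsilon^{-1}2^{-\delta'm/2}$.

Letting $a$ decrease to $c$ gives both upper bounds. ∎

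For this method, neither the square root nor the logarithm can be avoided. A *substitution algorithm* sees the objective only by asking for a best point in the image of a substitution, which may also fix variables to constants. Ties are broken by a fixed rule. The algorithm pays $2^{cm}$ for a query with $m$ variables, and it outputs one of the answers.

**Theorem 6** *Fix $0<c<1$, and let $\varepsilon=2^{-L}$ for an integer $L\ge1$, with $n\ge L^2$. A substitution algorithm that finds an $\varepsilon$-dominant solution for every objective on $\{0,1\}^n$ has worst-case cost $\Omega(\varepsilon^{-\sqrt c/2}/\sqrt L)$. If $c=1-\delta>1/2$, its cost is also $\Omega(\varepsilon^{-1+\delta/\ln(1/(2\delta))}/\sqrt L)$.*

**Proof:** Define $A$ by fixing $L$ distinct random coordinates to random values, and let the objective be its indicator. The algorithm must make a query that meets $A$, and until then the answers reveal nothing. It therefore suffices to bound, for a single query, the probability of meeting $A$ divided by the price.

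A query divides the coordinates into $k=m+1$ classes, one of which holds the constants. Let $p_1,\dots,p_k$ be their relative sizes. If the chosen coordinates occupy $Y$ classes, then the query meets $A$ with probability at most $2^{Y-L}$. Since $n\ge L^2$, we lose at most a factor 2 by drawing the coordinates with replacement. Then for any $u>0$, by concavity of $v\mapsto\ln(2e^v-1)$,
$$\mathbb E\,2^Y=L!\,[t^L]\prod_j(2e^{p_jt}-1)\le L!\,u^{-L}(2e^{u/k}-1)^k .$$
Put $\lambda=L/k$, and take $u=L/2$ and $u=L$ in turn. By Stirling's formula, the ratio of probability to price is at most $O(\sqrt L)$ times each of
$$r_1=2^{-ck}\exp\big(-k(1-e^{-\lambda/2})^2\big),\qquad r_2=2^{-L-ck}(2-e^{-\lambda})^k .$$

If $\lambda\ge2$, then $r_2\le2^{-L/2}$. If $\lambda\le2$, then $(1-e^{-\lambda/2})^2\ge\lambda^2/11$, and so
$$r_1\le\exp\big(-L(\lambda/11+c\ln2/\lambda)\big)\le2^{-L\sqrt c/2}.$$
This proves the first bound.

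If $e^{-\lambda}\ge2\delta$, then $2-e^{-\lambda}\le2^c$, and so $r_2\le2^{-L}$. Otherwise $k<L/\ln(1/(2\delta))$, and $r_2\le2^{-L+\delta k}$. This proves the second. ∎

## 5 Estimating the Rank of an Arbitrary Solution

Our searches also serve as probabilistic certificates. If $\beta(x)\ge\varepsilon$, then $O(\log(1/p))$ runs find a solution better than $x$ except with probability $p$. Unlike the Chebyshev certificates of [3], this test can err, but it applies to every $x$ and every $\varepsilon$. With a little more work we can estimate $\beta(x)$ itself.

We use a theorem of Sinclair and Jerrum [19] in the following form. Let $X$ be a non-empty set of strings of length $n'$ over an alphabet of size at most $n'$. Suppose that a subroutine, given any prefix, returns the number of its extensions in $X$ to within a factor $r$, with probability at least $3/4$. Then $|X|$ can be estimated to within a factor $1\pm\gamma$, with probability at least $3/4$, using $(n'r/\gamma)^{O(1)}$ steps and calls. The theorem is usually stated for polynomial $r$. Its proof uses the counter only as a subroutine, and $r$ may be supplied in unary.

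**Theorem 7** *Let $S$ be $\{0,1\}^n$ or the set of all permutations, and assume the grid-search hypothesis of Corollary 1. Fix $\eta>0$. Given a solution $x$ and $\varepsilon,\gamma\in(0,1/2]$, one can estimate $\beta(x)$ to within $\gamma\max(\beta(x),\varepsilon)$ in randomized time $\varepsilon^{-a-\eta}(|I|/\gamma)^{O(1)}$.*

**Proof:** We may take $\varepsilon=2^{-L}$. Let $A$ be the set of solutions better than $x$. For a prefix $u$ of a solution, let $\beta_u$ be the density of $A$ in the set $S_u$ of its extensions. The set $S_u$ is again a cube or a full set of bijections. A grid in $S_u$ becomes a grid in $S$ on attaching $u$ to the entries of one list.

For each $\varepsilon'\in\{1,\frac12,\dots,\varepsilon\}$, run the search of Corollary 1 in $S_u$, using a small constant $\eta'$ in Theorem 2. Repeat it so that, if $\beta_u\ge\varepsilon'$, it misses $A$ with probability at most $1/(8(L+1))$. The grids for $\varepsilon'$ contain at most $(1/\varepsilon')\,\varepsilon^{-O(\eta')}n^{O(1)}$ points altogether, and by symmetry each point is uniform in $S_u$.

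Hence there is an $r=\varepsilon^{-O(\eta')}n^{O(1)}$ such that, if $\beta_u\le\varepsilon'/r$, the search finds a member of $A$ with probability at most $1/(8(L+1))$. Take the largest $\varepsilon'$ for which a member is found, or $\varepsilon$ if there is none. With probability at least $3/4$, this is within a factor $\max(2,r)$ of $\max(\beta_u,\varepsilon)$.

Now let
$$X=\{(y,z)\in S\times\{0,1\}^L:\ y\in A\text{ or }z=0\}.$$
A prefix $u$ of a solution has $|S_u|2^L(\beta_u+(1-\beta_u)\varepsilon)$ extensions in $X$, which we can estimate to within a factor $O(r)$. The extensions of all other prefixes can be counted exactly. The theorem of Sinclair and Jerrum therefore estimates $\beta(x)+(1-\beta(x))\varepsilon$ to within a factor $1\pm\gamma/4$. Solving for $\beta(x)$ gives the stated accuracy. The total time is $\varepsilon^{-a-O(\eta')}(|I|/\gamma)^{O(1)}$, where the constant in $O(\eta')$ depends only on $a$ and $q$. It remains to take $\eta'$ small. ∎

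The theorem applies with $a=1/2$ to a feasible knapsack solution ranked among all subsets. It applies with any $a>\omega/3$ to Max-2Sat, Max-Cut and quadratic assignment with unary weights.
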